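\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Compressing a sensor network on $n$ objects\\
for all priors and all costs of bounded Helly number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many outputs of a sensor network must be examined to know its optimal fusion performance under every prior and a whole class of costs. For an arbitrary network observing one of $n$ objects, we show that a single weighted list of readings reproduces the Bayes risk, up to a relative error $\epsilon$ plus an additive error $\eta$, simultaneously for all priors and all costs with values in $[0,1]$ and Helly number at most $k$. For fixed $k$, the length of the list is at most $n^k$ times a polynomial in $1/\epsilon$ and $\log(n/\eta)$, whatever the number of sensors. The case $k=2$ includes the probability of error and the unimodal costs on the line, and $k=d+1$ includes the convex costs on $\RR^d$. For $k\geq2$ and $\eta$ below a fixed inverse power of $n$, the factor $n^k$ is necessary even for a single cost. For finite-valued sensors that are conditionally independent, or coupled through a tree of finite-valued hidden variables, a randomized algorithm finds the list in polynomial time for each fixed $k$. Under the randomized exponential time hypothesis, the degree of this polynomial must grow linearly with $k$.
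\end{abstract}

\noindent Keywords: sensor data fusion, Bayes risk, comparison of experiments, Helly number, sparsification, probabilistic graphical models\\

\noindent AMS subject classification: 62C10, 62B15, 52A35, 68W20

\section{Introduction\label{SecIntro}}

A sensor network is usually judged by the Bayes risk of the best decision that can be made from its outputs \cite{Va97}. This number depends on two things that are not properties of the sensors, namely the prior on the observed object and the cost of each kind of mistake. Both are often unknown when the network is designed, and both change from one deployment to the next. A designer therefore needs the risk as a function of the prior and the cost. Each value of this function is an integral over the joint feature space, whose size is exponential in the number of sensors. The values of interest may also be extremely small, so they are needed with relative accuracy.\\

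Thakur \cite{Th14} studied two sides of this problem. He gave a condition on the posterior under which one deterministic fusion rule is optimal for a large class of even convex costs, and he proposed computing the performance of a fusion rule from a Monte Carlo sample of sensor readings, with confidence bounds for a given prior and cost. Taken together, these results suggest a question. The optimal rule is seldom independent of the cost, but can the \textit{sample} be made independent of both the cost and the prior, and how large must it then be?\\

Earlier ways of simplifying a statistical experiment do not answer this. Preserving all risks exactly amounts to equivalence in the sense of Blackwell \cite{Bl53}. Merging the outputs of an experiment with $n$ hypotheses into $N$ groups can lose information of order $N^{-2/(n-1)}$ \cite{Ta17}, so the exponent in the required size grows with $n$. Computing the value of a set of observations exactly is \#P-hard even under conditional independence, and direct sampling gives only additive accuracy \cite{KG09}. The closest work concerns total variation distance. Feng, Liu and Liu \cite{FLL24} approximate it for two product distributions by repeatedly compressing an experiment with two hypotheses. Relative approximations have since been found for mixtures \cite{FFYZ26,Fu26}, including one that is polynomial in the number of components \cite{BCFM26}. These results approximate a distance between two distributions. We are not aware of an earlier compression of size polynomial in $n$ that preserves small Bayes risks for all priors and all convex costs on the line.\\

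The purpose of this paper is to show that such a compression exists and to find its size. We work with $n$ objects and costs in $[0,1]$, and allow a relative error $\epsilon$ plus an additive error $\eta$, which enters the size only through $\log(1/\eta)$. The answer is governed by the Helly number $k$ of the cost. For fixed $k\geq 2$ and $\epsilon$, and $\eta$ a sufficiently small fixed power of $1/n$, about $n^k$ readings are sufficient for every network and necessary for some, up to logarithmic factors. In particular, about $n^2$ readings can be needed for the mean square error alone, and about as many serve for all unimodal costs on the line together. Section \ref{SecMain} states these results, and Section \ref{SecExamples} applies them to estimation, classification, conditional entropy and detection. Section \ref{SecNumerical} gives a polynomial time construction for finite-valued, tree-structured networks when $k$ is fixed, along with a conditional lower bound on the running time. All proofs are in Appendix A.

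\section{Mathematical framework for compression\label{SecMain}}

An object $H$ takes values in a set $I$ with $n$ elements. It is observed by sensors $\bA=(A_1,\dots,A_M)$, whose joint reading lies in a feature space $\bJ$ and has densities $\mathbf{d}_{\bA|H}(\ba,h)$ with respect to a $\sigma$-finite measure $d\ba$. In this section the sensors may be discrete or continuous, and may depend on each other in any way. We write
\[
x(\ba)=\big(\mathbf{d}_{\bA|H}(\ba,h)\big)_{h\in I}\in\RR_+^I
\]
for the likelihood vector of a reading. A \textbf{cost} is a function $\cost:K\times I\to[0,1]$, where the decision space $K$ is any nonempty set. Given a prior $\pi$, the infimum of $E(\cost(f(\bA),H))$ over deterministic fusion rules $f$ is the Bayes risk
\begin{equation}
B=\int_{\bJ}F(x(\ba))\,d\ba,\qquad F(x)=\inf_{c\in K}\sum_{h\in I}\pi_h\,\cost(c,h)\,x_h.\label{Risk}
\end{equation}
A \textbf{weighted list} consists of readings $\ba_1,\dots,\ba_N\in\bJ$ and weights $w_1,\dots,w_N>0$. It gives the estimate
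\[
\widehat B=\sum_{l=1}^N w_l\,F(x(\ba_l)),
\]
which requires solving the decision problem at only $N$ points. We want one list for which
\begin{equation}
|\widehat B-B|\leq\epsilon B+\eta\label{Goal}
\end{equation}
holds for every prior and every cost in a given class. Throughout, $\epsilon,\eta\in(0,\frac12]$ and
\[
\ell=\ln\frac{n}{\epsilon\eta}.
\]

The relevant feature of a cost is the intersection pattern of its sublevel sets $D_h(t)=\{c\in K:\cost(c,h)<t\}$. Call a nonempty set $S\subset I$ \textbf{critical} if there are thresholds $t_h$ such that the sets $D_h(t_h)$, $h\in S$, have no common point, while every proper subfamily has one. In other words, no decision is acceptable for all of the objects in $S$, but this ceases to be true when any one of them is ruled out. Singletons are always critical, as we may take $t_h=0$. The \textbf{Helly number} of the cost is the largest size of a critical set. Helly numbers of sublevel sets are familiar in geometric optimization \cite{Am94}, and Section \ref{SecExamples} shows that they are small for many standard costs.

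\begin{thm}
\label{ThmMain}Let $1\leq k\leq n$, and let $\cS$ be a family of nonempty subsets of $I$, each with at most $k$ elements, that contains all singletons. Every network has a weighted list with
\[
N\leq C_0^{\,k}\,|\cS|\,\frac{\ell^{\,k+6}}{\epsilon^{k+3}}
\]
such that (\ref{Goal}) holds for every prior, every decision space and every cost whose critical sets belong to $\cS$. In particular, a list with
\begin{equation}
N\leq\Big(\frac{C_1n}{k}\Big)^{k}\,\frac{\ell^{\,k+6}}{\epsilon^{k+3}}\label{Size}
\end{equation}
satisfies (\ref{Goal}) for all priors and all costs of Helly number at most $k$. Here $C_0$ and $C_1$ are absolute constants.
\end{thm}

The bound involves neither the number of sensors nor the dimension of their outputs. The error is at most $2\epsilon B$ whenever $B\geq\eta/\epsilon$, so a risk that is exponentially small in $M$ can be resolved with a number of readings that is polynomial in $M$. After normalization, the list can also be regarded as a sensor in its own right.

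\begin{cor}
\label{CorSensor}For every network and $1\leq k\leq n$, there is a single sensor $\widehat A$ whose number of outputs obeys (\ref{Size}), with a larger absolute constant, and whose Bayes risk $\widehat B$ satisfies (\ref{Goal}) for all priors and all costs of Helly number at most $k$. The same inequality holds between the risks of $(\widehat A,A')$ and $(\bA,A')$, where $A'$ is any further sensor that is conditionally independent of each of them given $H$.
\end{cor}

We call $\widehat A$ an \textbf{equivalent sensor} of order $k$. It can stand in for a subsystem in the analysis of a larger design, before the rest of that design has been chosen. It is a model of the network's performance. We do not claim that it can be obtained by quantizing the output of $\bA$, which is why the lower bound of \cite{Ta17} does not apply to it.\\

The proof of Theorem \ref{ThmMain} has three steps. First, each prior and cost is encoded by a subset $G$ of a fixed ground set with roughly $n^k$ elements, and $F$ is approximated by the value $F_G$ of a weighted hitting set problem. Second, importance sampling in the manner of Langberg and Schulman \cite{LS10} gives a list of length roughly $n^{2k}$. Third, this list is halved repeatedly until its length is roughly $n^k$. Sparsifiers of nearly linear size are known for sums of norms \cite{JLLS23} and of monotone submodular functions \cite{KPS24}, but $G\mapsto F_G$ is of neither type. It includes the vertex cover number of a graph, which equals $2$ on a triangle and $1$ on each of the three two-edge paths that together cover the triangle twice. We use the outline, familiar from graph sparsification \cite{BK96,Ko14}, of protecting a few terms and discarding half of the others. The main point is to choose the protected terms separately at each scale, using packings, so that only a small part of $G$ matters at that scale.\\

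The next result shows that Theorem \ref{ThmMain} is close to the best possible. Its first part applies to arbitrary vectors, and hence to any replacement sensor, whether or not it is built from actual readings.

\begin{thm}
\label{ThmLower}Let $2\leq k\leq n$.

(a) Let $L\geq1$ be an integer, $P=\lfloor n/k\rfloor^kL^{k-1}$ and $\eta\leq n^{-2}(8P)^{-4kL}$. There is a sensor with the following property. If $x_1,\dots,x_N\in\RR_+^I$ and $\widehat B=\sum_lF(x_l)$ satisfies (\ref{Goal}) for all priors, then $N\geq P$. This is so if (\ref{Goal}) is required for any one of the following:
\begin{itemize}
\item the single cost in which a decision is a set of $k-1$ objects, and costs $1$ if it omits $H$ and $0$ otherwise;
\item all convex costs on a simplex in $\RR^{k-1}$;
\item when $k=2$, the single cost $(c-h)^2$ with $I=\{\frac1n,\frac2n,\dots,1\}$ and $K=[0,1]$.
\end{itemize}

(b) Fix any cost with values in $\{0,1\}$ and Helly number $k$, and let $\eta\leq n^{-2k}$. There is a sensor for which every weighted list satisfying (\ref{Goal}), for this cost and all priors, has at least as many readings as the cost has critical sets with two or more elements.
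\end{thm}

Taking $L=1$ in (a) shows that the power $n^k$ in (\ref{Size}) is exact for fixed $k$ and polynomially small $\eta$. Letting $L$ grow shows that a factor $(\log\frac1\eta)^{k-1-o(1)}$ is also needed. Taking $k=\lfloor n/2\rfloor$ shows that, without a bound on the Helly number, exponentially many outputs may be needed even when $\log\frac1\eta$ is polynomial in $n$. Part (b) shows that the number of critical sets is the correct parameter for each individual cost with values in $\{0,1\}$, apart from the $n$ singletons and the factors depending on $k$, $\ell$ and $\epsilon$.

\section{Example fusion problems\label{SecExamples}}

We begin by bounding the Helly numbers of some common costs.

\begin{prop}
\label{PropHelly}The Helly number is

(a) at most $2$ if $K\subset\RR$ and each $\cost(\cdot,h)$ is unimodal, that is, nonincreasing and then nondecreasing;

(b) at most $d+1$ if $K\subset\RR^d$ is convex and each $\cost(\cdot,h)$ is convex;

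(c) equal to $r+1$ if a decision is a set of $r$ objects, $1\leq r<n$, and the cost is the indicator that it omits $H$;

(d) at most $|K|$ if $K$ is finite.
\end{prop}

Part (a) covers hard and soft decisions alike. After scaling, it includes every even convex cost $W(c-h)$ considered in \cite{Th14}, with $I\subset\RR$ finite and $K$ bounded, as well as the absolute error, asymmetric costs and tolerance costs. No symmetry of the posterior is required. Part (c) with $r=1$ is the probability of misclassification. Sums and integrals of such risks are preserved too, and this reaches quantities that are not covered directly. Let $\mathrm{Ent}(H|\bA)$ denote the conditional entropy in nats.

\begin{cor}
\label{CorScalar}Every network with $n\geq2$ objects has an equivalent sensor $\widehat A$ with $O(n^2\ell^8/\epsilon^5)$ outputs such that, for every prior, (\ref{Goal}) holds for the probability of error and for all unimodal costs on the line with values in $[0,1]$, and
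\[
\big|\mathrm{Ent}(H|\widehat A)-\mathrm{Ent}(H|\bA)\big|\leq\epsilon\,\mathrm{Ent}(H|\bA)+n\eta\Big(1+\ln\frac1\eta\Big).
\]
\end{cor}

Uniformity over priors also has consequences for problems with no prior. Say that $r\in\RR^I$ is \textbf{achievable} if some fusion rule, possibly randomized, has expected cost at most $r_h$ given $H=h$, for every $h$. Let $\mathbf 1$ be the vector of ones.

\begin{cor}
\label{CorROC}Let $\widehat A$ be an equivalent sensor of order $k$, and consider a cost with a finite decision space and Helly number at most $k$. If $r$ is achievable from $\bA$, then $(1+\epsilon)r+\eta\mathbf 1$ is achievable from $\widehat A$. If $r$ is achievable from $\widehat A$, then $(r+\eta\mathbf 1)/(1-\epsilon)$ is achievable from $\bA$.
\end{cor}

For instance, suppose that $I$ consists of many threat substances and many benign ones, and that the decision is whether to raise an alarm. Then $k\leq2$ by Proposition \ref{PropHelly} (d). One equivalent sensor describes the whole tradeoff between the miss rates of the individual threats and the false alarm rates of the individual benign substances, with relative accuracy in each rate down to the level $\eta/\epsilon$. It does so for every division of $I$ into these two groups.\\

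Convex costs also allow a continuous object, provided that the likelihoods vary slowly. In this case the sum over $h$ in (\ref{Risk}) is replaced by an integral against the prior.

\begin{cor}
\label{CorCont}Let the object space be any measurable space that is split into $n$ measurable cells, with $\mathbf{d}_{\bA|H}(\ba,h)\leq e^\epsilon\mathbf{d}_{\bA|H}(\ba,h')$ for all $\ba$ and all $h,h'$ in the same cell. There is a weighted list obeying (\ref{Size}) with $k=\min(d+1,n)$ such that
\[
e^{-2\epsilon}(1-\epsilon)B-\eta\leq\widehat B\leq e^{2\epsilon}(1+\epsilon)B+2\eta
\]
for every prior and every measurable cost with values in $[0,1]$ that is convex on a convex set $K\subset\RR^d$.
\end{cor}

If $H\in[0,1]$ is observed by $M$ conditionally independent sensors whose log-likelihoods are $b$-Lipschitz in $h$, then $n=\lceil Mb/\epsilon\rceil$ cells are enough. The prior need not have a density.

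\section{Computational methods and their limits\label{SecNumerical}}

Simulating the network does not in general produce a list satisfying (\ref{Goal}). With two equally likely objects and $M$ independent binary sensors that are each correct with probability $\frac34$, the probability of error is at most $(\sqrt3/2)^M$, and exponentially many trials are needed to observe one error. The proof of Theorem \ref{ThmMain} is constructive when $\bJ$ is finite, but it examines every reading. For structured networks this can be avoided by adding the sensors one at a time and compressing after each step, as was done for two hypotheses in \cite{FLL24}.\\

By a \textbf{tree network} we mean a rooted tree of finite-valued variables. The root is $H$, the leaves are the sensors, and the remaining nodes are hidden. Given $H$, the joint law is the product of tables with rational entries, each giving the law of one node given its parent and $H$. Conditionally independent sensors are the case in which every leaf is a child of the root. Hidden Markov models, and sensors that share a finite-valued nuisance variable, are other examples.

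\begin{thm}
\label{ThmAlgo}There is a randomized algorithm that, given a tree network described by $s$ bits and $1\leq k\leq n$, runs in time $(s\ell/\epsilon)^{O(k)}$. With probability at least $1-\eta$, it returns a weighted list that obeys (\ref{Size}), with a larger absolute constant, and satisfies (\ref{Goal}) simultaneously for all priors and all costs of Helly number at most $k$.
\end{thm}

The algorithm receives neither a prior nor a cost. These can be chosen after the list has been seen, for example in a search for the least favorable prior, without affecting the guarantee.\\

The exponent in the running time cannot be improved beyond a constant factor, even if only one risk is wanted. We use the randomized exponential time hypothesis. By the sparsification lemma \cite{IPZ01}, it can be stated as follows: for some $\delta>0$, no randomized algorithm with bounded error decides the satisfiability of 3-CNF formulas with $u$ clauses in time $O(2^{\delta u})$.

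\begin{thm}
\label{ThmHard}Assume the randomized exponential time hypothesis. There are constants $c_0>0$ and $k_0$ such that the following holds for every fixed cost with values in $\{0,1\}$ and Helly number $k\geq k_0$. No randomized algorithm, given a prior and conditionally independent binary sensors described by $s$ bits, finds $B$ to within a factor of $2$ with probability at least $\frac23$ in time $O(s^{c_0k})$. For each $k\geq k_0$, the same is true for a fixed convex cost on a simplex in $\RR^{k-1}$.
\end{thm}

For a cost with values in $\{0,1\}$, a nonzero risk is at least $2^{-s}$, and $B=0$ implies $\widehat B=0$. Theorem \ref{ThmAlgo} with $\eta=\epsilon2^{-s}$ therefore gives a purely relative approximation in time $(s/\epsilon)^{O(k)}$. Under the hypothesis, the Helly number thus determines the best exponent for every such cost with $k\geq k_0$, up to a constant factor.

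\section{Conclusion\label{SecConclusion}}

For $n$ objects and bounded costs of Helly number at most $k$, the optimal performance of any sensor network is captured, in the sense of (\ref{Goal}), by about $n^k$ of its readings. This power is exact when $k\geq2$ and the additive error is polynomially small, and for fixed $k$ the readings can be found efficiently in tree networks. Several questions remain. We have not optimized the dependence on $\epsilon$, and the correct power of $\log(1/\eta)$ lies between $k-1$ and $k+6$. The construction is randomized. Our guarantees concern Bayes risks and achievable risk vectors, and do not give relative accuracy for the separate entries of a particular rule's confusion matrix.

\begin{thebibliography}{99}
\bibitem{Am94}N. Amenta. Helly-type theorems and generalized linear programming. \textit{Discrete Comput. Geom.}, 12:241--261, 1994.
\bibitem{BE81}R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. \textit{J. Algorithms}, 2:198--203, 1981.
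\bibitem{BK96}A. Bencz\'ur and D. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In \textit{Proc. STOC}, 1996.
\bibitem{BCFM26}A. Bhattacharyya, G. Cormode, Y. Fu and K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.
\bibitem{Bl53}D. Blackwell. Equivalent comparisons of experiments. \textit{Ann. Math. Statist.}, 24:265--272, 1953.
\bibitem{FFYZ26}W. Feng, Y. Fu, M. Yang and A. Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.
\bibitem{FLL24}W. Feng, L. Liu and T. Liu. On deterministically approximating total variation distance. In \textit{Proc. SODA}, 2024. arXiv:2309.14696.
\bibitem{Fu26}Y. Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.
\bibitem{IPZ01}R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \textit{J. Comput. System Sci.}, 63:512--530, 2001.
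\bibitem{JLLS23}A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford. Sparsifying sums of norms. In \textit{Proc. FOCS}, 2023.
\bibitem{KPS24}S. Khanna, A. Putterman and M. Sudan. Almost-tight bounds on preserving cuts in classes of submodular hypergraphs. In \textit{Proc. ICALP}, 2024.
\bibitem{Ko14}I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. In \textit{Proc. SPAA}, 2014.
\bibitem{KG09}A. Krause and C. Guestrin. Optimal value of information in graphical models. \textit{J. Artificial Intelligence Res.}, 35:557--591, 2009.
\bibitem{LS10}M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. In \textit{Proc. SODA}, 2010.
\bibitem{Ta17}I. Tal. On the construction of polar codes for channels with moderate input alphabet sizes. \textit{IEEE Trans. Inform. Theory}, 63:1501--1509, 2017.
\bibitem{Th14}G. Thakur. Deterministic Bayesian information fusion and the analysis of its performance. arXiv:1311.3755, 2013, revised 2014.
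\bibitem{Va97}P. K. Varshney. \textit{Distributed Detection and Data Fusion}. Springer, 1997.
\end{thebibliography}

\section*{Appendix A: Proofs of the results}

We first set up the encoding used for Theorem \ref{ThmMain}. Let $\rho=1+\epsilon/3$ and $Y=\{1,\rho^{-1},\dots,\rho^{-(Q-1)}\}$, where $Q$ is the least integer for which $y_{\min}=\rho^{-(Q-1)}$ is at most $\eta/(4n)$. Then $Q=O(\ell/\epsilon)$. A \textbf{conflict} is a vector $e\in(Y\cup\{0\})^I$ whose support belongs to $\cS$. Let $\cE$ be the set of conflicts, so that
\begin{equation}
U=|\cE|\leq|\cS|\,Q^k,\qquad \ln U=O(k\ell).\label{Ground}
\end{equation}
A vector $y\in\RR_+^I$ \textbf{meets} $e$ if $y_h\geq e_h$ for some $h\in\supp(e)$. For $G\subset\cE$ and $x\in\RR_+^I$, define
\[
F_G(x)=\min\Big\{\sum_{h}x_hy_h:\ y\in\RR_+^I\text{ meets every }e\in G\Big\}.
\]
The minimum is attained, since the entries of $y$ can be rounded down to $Y\cup\{0\}$. The function $F_G$ is homogeneous of degree one in $x$ and nondecreasing in $G$, and $F_\emptyset=0$. Adding two feasible vectors, and using the feasible vector $\mathbf 1$, gives
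\begin{equation}
F_{G\cup G'}(x)\leq F_G(x)+F_{G'}(x),\qquad F_G(x)\leq\|x\|_1.\label{Subadd}
\end{equation}
For one conflict, $F_{\{e\}}(x)=\min_{h\in\supp(e)}e_hx_h$. In particular, every coordinate function $x\mapsto x_h$ is of the form $F_G$.

\begin{lem}
\label{LemEncode}For every prior and every cost whose critical sets belong to $\cS$, there is a set $G\subset\cE$ such that for all $x\in\RR_+^I$,
\[
F_G(x)\leq F(x)\leq\rho F_G(x)+y_{\min}\|x\|_1.
\]
\end{lem}

\begin{proof}
Let $u(c)=(\pi_h\cost(c,h))_{h\in I}\in[0,1]^I$, and let $G$ consist of the conflicts that are met by $u(c)$ for every $c\in K$. Each $u(c)$ is then feasible for $F_G$, which gives the first inequality.

Now let $y$ meet every conflict in $G$, and let $I'=\{h:y_h<1\}$. For $h\in I'$, let $t_h$ be the smallest element of $Y$ that is strictly larger than $y_h$. Either $t_h=y_{\min}$ or $t_h/\rho\leq y_h$, so $t_h\leq\rho y_h+y_{\min}$. Each set $\{c:u_h(c)<t_h\}$ is a sublevel set of the cost, namely $D_h(t_h/\pi_h)$, or $K=D_h(2)$ if $\pi_h=0$. Suppose that these sets, for $h\in I'$, have no common point. A minimal subfamily with this property is indexed by a critical set $S$, and $S\in\cS$. The vector $e$ that equals $t_h$ on $S$ and $0$ elsewhere is a conflict met by every $u(c)$, so $e\in G$. But $y$ does not meet $e$, which is a contradiction.

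Hence some $c$ has $u_h(c)<t_h$ for all $h\in I'$. For $h\notin I'$ we have $u_h(c)\leq1\leq y_h$. Thus $u_h(c)\leq\rho y_h+y_{\min}$ for all $h$. Multiplying by $x_h$, summing and minimizing over $y$ gives the second inequality.
\end{proof}

For $z:\cE\to\RR_+$, write $z(G)=\sum_{e\in G}z_e$. The next lemma adapts the primal-dual argument of Bar-Yehuda and Even \cite{BE81}.

\begin{lem}
\label{LemPack}Given $x\in\RR_+^I$ and $\mathcal O\subset\cE$, one can compute, in a number of operations polynomial in $U$, a function $z:\cE\to\RR_+$ supported on $\mathcal O$ such that
\[
z(\mathcal O)\geq F_{\mathcal O}(x)/k\qquad\text{and}\qquad z(G)\leq F_G(x)\quad\text{for every }G\subset\cE.
\]
\end{lem}

\begin{proof}
Consider the constraints
\begin{equation}
\sum_{e:\,0<e_h\leq t}z_e\leq t\,x_h\qquad(h\in I,\ t\in Y).\label{Packing}
\end{equation}
Start from $z=0$, and for each $e\in\mathcal O$ in turn, raise $z_e$ until some constraint involving it is tight.

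If $y$ meets every conflict in $G$, then each $e\in G$ has $0<e_h\leq y_h$ for some $h$. Therefore
\[
z(G)\leq\sum_h\ \sum_{e:\,0<e_h\leq y_h}z_e\leq\sum_hx_hy_h,
\]
where we used (\ref{Packing}) with the largest $t\in Y$ not exceeding $y_h$. The inner sum is empty if there is no such $t$. This proves $z(G)\leq F_G(x)$.

Next let $y_h$ be the largest $t$ for which the constraint $(h,t)$ is tight, or $0$ if there is none. Each $e\in\mathcal O$ occurs in a tight constraint, so $y$ meets it. Since a conflict has at most $k$ nonzero entries,
\[
F_{\mathcal O}(x)\leq\sum_hx_hy_h=\sum_h\ \sum_{e:\,0<e_h\leq y_h}z_e\leq k\,z(\mathcal O).\qedhere
\]
\end{proof}

The following halving step is the core of the argument.

\begin{lem}
\label{LemHalve}Let $x_1,\dots,x_N\in\RR_+^I$ satisfy $\sum_l\|x_l\|_1\leq2n$, and let $\gamma,\tau,\beta\in(0,1)$. Put
\[
R=\Big\lceil\log_2\frac{2n}{\tau}\Big\rceil,\qquad\Lambda=\Big\lceil\ln\frac{4UR}{\beta}\Big\rceil,\qquad N_*=\frac{4k\Lambda R^2U}{\gamma^3}.
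\]
There is a randomized procedure, with a number of operations polynomial in $N$, $U$ and $R$, that chooses multipliers $\mu_l\in\{0,1,2\}$, at most $(N+N_*)/2$ of them nonzero, such that with probability at least $1-\beta$,
\[
\Big|\sum_l(\mu_l-1)F_G(x_l)\Big|\leq3\gamma\sum_lF_G(x_l)+N\tau\qquad\text{for all }G\subset\cE.
\]
\end{lem}

\begin{proof}
Write $f_l(G)=F_G(x_l)$, $Z(G)=\sum_lf_l(G)$ and $\lambda=2\Lambda R/\gamma^2$. The letter $t$ ranges over the $R$ scales $\tau,2\tau,\dots,2^{R-1}\tau$.

\textit{Choosing the protected indices.} We run the following scan separately for each $t$. Every conflict carries a load, initially $0$, and is called saturated once its load is at least $\lambda t$. For $l=1,\dots,N$ in turn, let $\mathcal O$ be the current set of unsaturated conflicts, and apply Lemma \ref{LemPack} to $x_l$ and $\mathcal O$. If $z(\mathcal O)\geq\gamma t/k$, we mark $l$ as protected, scale $z$ down to total mass exactly $\gamma t/k$, and add it to the loads. Otherwise we do nothing. Let $\cE_t$ be the set of saturated conflicts at the end of the scan.

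Only unsaturated conflicts receive load, so no load exceeds $\lambda t+\gamma t/k\leq2\lambda t$. The scan therefore marks at most $2k\lambda U/\gamma$ indices. Over all scales, at most $2k\lambda UR/\gamma=N_*$ indices are protected.

For $G\subset\cE$, put $G_t=G\cap\cE_t$. The load that index $l$ places on $G$ during one scan is at most $f_l(G)$, by Lemma \ref{LemPack}. Each conflict in $G_t$ has load at least $\lambda t$, so
\begin{equation}
\lambda t\,|G_t|\leq Z(G).\label{Few}
\end{equation}
If $l$ is not protected, then at its turn in the scan we had $f_l(\mathcal O)\leq kz(\mathcal O)<\gamma t$, and $\mathcal O$ contained $\cE\setminus\cE_t$. Monotonicity and (\ref{Subadd}) give
\begin{equation}
0\leq f_l(G)-f_l(G_t)\leq\gamma t\qquad\text{for all }G\text{ and }t.\label{Close}
\end{equation}

\textit{Discarding half of the other indices.} Give each unprotected index an independent uniform sign $\sigma_l=\pm1$. Set $\mu_l=1+\sigma_l$ for these indices and $\mu_l=1$ for the protected ones. Let $\sum'$ denote a sum over the unprotected indices. We must bound $|\sum'\sigma_lf_l(G)|$. This quantity is unchanged when all the signs are reversed, so after reversing them if necessary, at most half of the unprotected indices survive. This gives the bound $(N+N_*)/2$.

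Let $\phi_t(r)=\min(\max(r-t,0),t)$. Since $f_l(G)\leq2n\leq2^R\tau$,
\begin{equation}
f_l(G)=\min(f_l(G),\tau)+\sum_t\big[\phi_t(f_l(G))-\phi_t(f_l(G_t))\big]+\sum_t\phi_t(f_l(G_t)).\label{Split}
\end{equation}
The first term contributes at most $N\tau$ to the signed sum. For an unprotected $l$, the bracket vanishes when $t\geq f_l(G)$, and otherwise lies in $[0,\gamma t]$ by (\ref{Close}). The scales below $f_l(G)$ add up to at most $2f_l(G)$, so the brackets contribute at most $2\gamma Z(G)$.

For the last term, put $Z_t(G)=\sum_l\phi_t(f_l(G))$. This is nondecreasing in $G$, and $\sum_tZ_t(G)\leq Z(G)$. Fix $t$ and a nonempty $G'\subset\cE$. Since $\phi_t^2\leq t\phi_t$, Hoeffding's inequality shows that
\begin{equation}
\Big|{\sum}'\sigma_l\,\phi_t(f_l(G'))\Big|\leq\sqrt{2\Lambda\,|G'|\,t\,Z_t(G')}\label{Hoeffding}
\end{equation}
fails with probability at most $2e^{-\Lambda|G'|}$. The sum of these probabilities over all $t$ and all nonempty $G'$ is
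\[
2R\big((1+e^{-\Lambda})^U-1\big)\leq4RUe^{-\Lambda}\leq\beta.
\]
Suppose that (\ref{Hoeffding}) always holds, noting that it is trivial for $G'=\emptyset$. We apply it with $G'=G_t$, and then use (\ref{Few}) and the Cauchy-Schwarz inequality. The last term of (\ref{Split}) contributes at most
\[
\sum_t\sqrt{\frac{2\Lambda}{\lambda}Z(G)Z_t(G)}\leq\sqrt{\frac{2\Lambda R}{\lambda}}\,Z(G)=\gamma Z(G).
\]
Adding the three contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
We describe a random construction that succeeds with probability at least $1-\eta$. Let $B_G=\int_{\bJ}F_G(x(\ba))d\ba$, and let $\cE_+$ be the set of conflicts with $B_{\{e\}}>0$. It is nonempty, since it contains the unit vectors. Define a probability density on $\bJ$ by
\[
q(\ba)=\frac1{|\cE_+|}\sum_{e\in\cE_+}\frac{F_{\{e\}}(x(\ba))}{B_{\{e\}}}.
\]
For $e\in G$ we have $B_{\{e\}}\leq B_G$. By (\ref{Subadd}), for almost every $\ba$,
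\[
F_G(x(\ba))\leq\sum_{e\in G\cap\cE_+}F_{\{e\}}(x(\ba))\leq UB_G\,q(\ba).
\]
Thus, if $\ba$ is drawn from $q$, the variable $F_G(x(\ba))/q(\ba)$ has mean $B_G$ and lies in $[0,UB_G]$. Put $\theta=\epsilon/8$, and draw
\[
N_0=\big\lceil3U\theta^{-2}\big(U+\ln(4/\eta)\big)\big\rceil
\]
independent readings from $q$, with weights $w_l=1/(N_0q(\ba_l))$. For each $G$, the Chernoff bound shows that $\widehat B_G=\sum_lw_lF_G(x(\ba_l))$ differs from $B_G$ by more than $\theta B_G$ with probability at most $2\exp(-\theta^2N_0/(3U))$. There are $2^U$ sets $G$, so with probability at least $1-\eta/2$ this happens for none of them.

Let $T=\lceil\log_2N_0\rceil$. We apply Lemma \ref{LemHalve} $T$ times to the vectors $w_lx(\ba_l)$, with
\[
\gamma=\frac{\epsilon}{24T},\qquad\tau=\frac{\eta}{8TN_0},\qquad\beta=\frac{\eta}{2T}.
\]
After each application we multiply $w_l$ by $\mu_l$ and delete the readings of weight zero. As long as all steps have succeeded, the current list satisfies
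\[
\Big(1-\frac\epsilon4\Big)B_G-TN_0\tau\leq\widehat B_G\leq e^{\epsilon/4}B_G+e^{\epsilon/8}TN_0\tau,
\]
and therefore
\begin{equation}
|\widehat B_G-B_G|\leq\frac\epsilon3B_G+\frac\eta4\qquad\text{for all }G\subset\cE.\label{AllG}
\end{equation}
For the coordinate functions, $B_G=1$, so (\ref{AllG}) gives $\sum_lw_l\|x(\ba_l)\|_1\leq2n$. This is the hypothesis needed for the next application of the lemma. All steps succeed with probability at least $1-\eta$.

Each application at least halves the excess of the length over $N_*$, so the final length is at most $N_*+1$. By (\ref{Ground}), the numbers $T$, $R$ and $\Lambda$ are all $O(k\ell)$. Hence
\[
N_*=O\big(k^7\ell^6\epsilon^{-3}|\cS|Q^k\big),
\]
which gives the stated bound. The family of all nonempty sets with at most $k$ elements has at most $(3n/k)^k$ members, which gives (\ref{Size}).

Finally, fix a prior and a cost, and take $G$ from Lemma \ref{LemEncode}. Integrating and summing the inequalities of that lemma gives
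\[
B_G\leq B\leq\rho B_G+\frac\eta4,\qquad\widehat B_G\leq\widehat B\leq\rho\widehat B_G+\frac\eta2.
\]
Together with (\ref{AllG}), these yield
\[
\widehat B\leq\rho^2B+\frac{\rho\eta}4+\frac\eta2\leq(1+\epsilon)B+\eta,\qquad
\widehat B\geq\frac{1-\epsilon/3}{\rho}\Big(B-\frac\eta4\Big)-\frac\eta4\geq(1-\epsilon)B-\eta.
\]
We note for later use that, when $\bJ$ is finite, the construction takes a number of arithmetic operations and random draws that is polynomial in $|\bJ|$, $U$ and $\ell/\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorSensor}]
Apply Theorem \ref{ThmMain} with the tolerances $\epsilon/8$ and $\min(\epsilon,\eta)/8$. This changes $\ell$ by at most a constant factor. The constant cost $1$ has Helly number $1$. Using it with the prior concentrated at $h$ shows that $m_h=\sum_lw_lx_h(\ba_l)$ lies in $[1-\epsilon/4,1+\epsilon/4]$. Define
\[
P(\widehat A=l\mid H=h)=w_lx_h(\ba_l)/m_h.
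\]
Since $F$ is homogeneous and nondecreasing in each coordinate, the risk of $\widehat A$ lies between $(1+\epsilon/4)^{-1}$ and $(1-\epsilon/4)^{-1}$ times the estimate from the list. This gives (\ref{Goal}). The risk of $(\bA,A')$ is the average, over $A'$, of the risk of $\bA$ with the posterior given $A'$ as its prior. The same is true for $\widehat A$, so averaging (\ref{Goal}) proves the last statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLower}]
(a) Choose disjoint groups $I_1,\dots,I_k$ of $\lfloor n/k\rfloor$ objects each, and let $D=64P^2$. A \textit{pattern} is a vector $v\in\RR_+^I$ that has the entry $D^{-j_i}$ at one object of $I_i$, for each $i$, and is zero elsewhere, where
\[
j_1,\dots,j_{k-1}\in\{0,\dots,L-1\},\qquad j_1+\dots+j_k=(k-1)(L-1).
\]
There are $P$ patterns, and their nonzero entries lie in $[D^{-kL},1]$. The sensor has one output with likelihood vector $v/P$ for each pattern $v$. For each $h$, the remaining probability goes to an output that reveals $h$.

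Let $v$ be any vector with exactly $k$ nonzero entries, all in $[D^{-kL},1]$, and put
\[
g_v(x)=\min_{h\in\supp(v)}\frac{x_h}{v_h},\qquad X(v)=\sum_{\ba}g_v(x(\ba)),\qquad\widehat X(v)=\sum_lg_v(x_l).
\]
Take the prior $\pi_h=1/(\kappa v_h)$ on $\supp(v)$, where the normalizing constant satisfies $\kappa\leq kD^{kL}$. For the first cost in the statement, $F=g_v/\kappa$. The same holds for the convex cost that assigns the $k$ barycentric coordinates of the simplex to the $k$ objects of $\supp(v)$, and zero to the other objects. For the quadratic cost and $\supp(v)=\{h,h'\}$, we have $F(x)=(h-h')^2\alpha\alpha'/(\alpha+\alpha')$ with $\alpha=\pi_hx_h$ and $\alpha'=\pi_{h'}x_{h'}$, read as zero if both vanish. This lies between $\frac12(h-h')^2g_v(x)/\kappa$ and $(h-h')^2g_v(x)/\kappa$, and $(h-h')^2\geq n^{-2}$. The hypothesis on $\eta$ gives $n^2\kappa\eta\leq kD^{-kL}\leq1/D$. In all three cases, (\ref{Goal}) therefore implies
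\begin{equation}
\frac14X(v)-\frac1D\leq\widehat X(v)\leq3X(v)+\frac2D.\label{Probe}
\end{equation}

Suppose that $N<P$. A pattern $v$ has $X(v)\geq1/P$, so $\widehat X(v)\geq1/(8P)$, and some $l$ satisfies $x_l\geq v/(8P^2)$ in every coordinate. Two distinct patterns $v$ and $v'$ must share the same $l$. If their supports are equal, let $v''$ be their coordinatewise maximum. Its exponents add up to less than $(k-1)(L-1)$, so $g_{v''}$ is at most $1/D$ on every pattern. If their supports differ, let $v''$ be the restriction of this maximum to $k$ objects of its support, two of which lie in the same group. Then $g_{v''}$ vanishes on every pattern. In both cases it vanishes on the revealing outputs, because $k\geq2$. Hence $X(v'')\leq1/D$, and (\ref{Probe}) gives $\widehat X(v'')\leq5/D$. But $\widehat X(v'')\geq g_{v''}(x_l)\geq1/(8P^2)=8/D$, which is a contradiction.

(b) For a cost with values in $\{0,1\}$, a sublevel set is empty, all of $K$, or the zero set of $\cost(\cdot,h)$. The critical sets with at least two elements are therefore minimal sets of objects whose zero sets have no common point, and none of them contains another. If $S$ is such a set, every decision has cost $1$ for some object in $S$, and for each $h\in S$ some decision has cost $0$ on $S\setminus\{h\}$. So for any prior supported on $S$,
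\begin{equation}
F(x)=\min_{h\in S}\pi_hx_h.\label{MinForm}
\end{equation}
Give the sensor one output for each such $S$, whose likelihood vector is $n^{1-k}$ times the indicator of $S$, and assign the remaining probability to revealing outputs. This is possible because an object lies in at most $n^{k-1}$ of these sets. Under the uniform prior on $S$, the output belonging to $S$ is the only one with $F>0$, and $B\geq n^{-k}$. Then (\ref{Goal}) gives $\widehat B\geq\frac12n^{-k}-n^{-2k}>0$, so this output must be in the list.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropHelly}]
Let $S$ be critical, with sublevel sets $D_h$. For each $h\in S$, choose a decision $c_h$ that lies in all of these sets except $D_h$. The $c_h$ are distinct, which proves (d). In (a), if $|S|\geq3$, there are three of them with $c_{h'}<c_h<c_{h''}$. The outer two lie in $D_h$, so by unimodality $c_h$ does too, which is false. Part (b) is Helly's theorem, which says that finitely many convex sets in $\RR^d$ have a common point if every subfamily of at most $d+1$ of them does. In (c), the zero sets of the objects in $S$ have a common point exactly when $|S|\leq r$.
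\end{proof}

\begin{proof}[Proof of Corollary \ref{CorScalar}]
Take $k=2$ in Corollary \ref{CorSensor}. By Proposition \ref{PropHelly}, only the entropy bound remains to be shown. For $h\in I$ and $\theta\in(0,1)$, consider deciding whether $H=h$, with cost $\theta$ for a false alarm and $1-\theta$ for a miss. This cost has Helly number at most $2$. Its Bayes risk is $B_{h,\theta}=E\min(\theta(1-p_h),(1-\theta)p_h)$, where $p_h$ is the posterior probability of $h$. Splitting the integral at $\theta=p$ shows that
\[
-p\ln p=\int_0^1\min\big(\theta(1-p),(1-\theta)p\big)\frac{d\theta}{\theta},
\]
so $\mathrm{Ent}(H|\bA)=\sum_h\int_0^1B_{h,\theta}\,d\theta/\theta$, and likewise for $\widehat A$. Both risks lie in $[0,\theta]$, so they differ by at most $\epsilon B_{h,\theta}+\min(\eta,\theta)$. The result follows from $\int_0^1\min(\eta,\theta)\,d\theta/\theta=\eta(1+\ln\frac1\eta)$.
\end{proof}

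\begin{proof}[Proof of Corollary \ref{CorROC}]
The randomized rules form a convex, weak-$\star$ compact subset of $L^\infty(\bJ)^K$, on which the risk vector is linear and continuous. The achievable vectors thus form a closed convex set that is preserved by increasing any coordinate. The minimum of $\pi\cdot r$ over this set is the Bayes risk for the prior $\pi$. By the separating hyperplane theorem, $r$ is achievable if and only if $\pi\cdot r$ is at least the Bayes risk for every $\pi$. This holds for both $\bA$ and $\widehat A$, and the two claims follow from (\ref{Goal}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorCont}]
Apply Theorem \ref{ThmMain} to one representative object from each cell. Given a prior and a cost, assign to each representative the prior mass of its cell and the conditional mean of the cost over that cell, or zero if the cell has no mass. The new cost is convex, so its Helly number is at most $\min(d+1,n)$. At every reading, the integrands of the original and the finite problem agree to within a factor of $e^\epsilon$. The same is then true of the two risks and of the two estimates, and the claim follows from (\ref{Goal}) for the finite problem.
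\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmAlgo}]
We may round $\epsilon$ and $\eta$ down to powers of $2$. Let $V$ be the number of nodes and $\xi=\eta/2$. We first consider costs of Helly number at most $k$ with values in $[\xi,1]$.

\textit{One reduction.} Suppose that we have a finite weighted list whose readings have likelihood vectors indexed by a finite set $\Omega$ of states. Put $m_\omega=\sum_jw_jx_\omega(\ba_j)$, and ignore any state with $m_\omega=0$. The numbers $w_jx_\omega(\ba_j)/m_\omega$ define a sensor with object space $\Omega$ and outputs $j$. Apply the construction of Theorem \ref{ThmMain} to it, with the tolerances $\gamma$ and $\gamma\xi$ and with $\cS$ the family of all nonempty sets of at most $k$ states. Multiply the resulting weights into the $w_j$, and round the products to relative accuracy $\gamma$.

A cost in $[\xi,1]$ has risk at least $\xi$, so the additive error $\gamma\xi$ is at most $\gamma$ times the risk. Taking the prior proportional to $v_\omega m_\omega$, we see that with probability at least $1-\gamma\xi$, the reduction multiplies
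\begin{equation}
\sum_jw_j\inf_c\sum_{\omega\in\Omega}v_\omega\,\cost(c,\omega)\,x_\omega(\ba_j)\label{Block}
\end{equation}
by a factor in $[1-4\gamma,1+4\gamma]$, simultaneously for all $v\in\RR_+^\Omega$ and all costs on $\Omega$ with values in $[\xi,1]$ and Helly number at most $k$.

\textit{The algorithm.} Each leaf starts with the list of all its values, with weights $1$. We process the other nodes from the bottom up. At a node $X$, the states are the pairs $\omega=(h,i)$, where $i$ is a value of $X$. At the root they are just the objects. Begin with the list containing the empty reading with weight $1$, and add the children of $X$ one at a time. To add a child, form all pairs of a reading in the current list and a reading in the child's list, with the product weight. Compute the likelihoods $x_{(h,i)}(\ba)=P(\ba\mid H=h,X=i)$ from the tables by the sum-product recursion, and perform a reduction with $\gamma=\epsilon/(16V)$. After the root is finished, perform one more reduction with $\gamma=\epsilon/16$. This last step makes the length obey (\ref{Size}) with a larger constant. The total probability of failure is at most $\epsilon\xi/8\leq\eta/2$.

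\textit{Accuracy.} At any stage, the current lists divide the sensors into disjoint blocks, and their product is a weighted list of full readings. Its estimate initially equals $B$, and forming pairs does not change it. Consider a reduction at $X$. Let $\ba$ be a reading of the block being reduced and $\mathbf b$ a reading of all the other sensors. The block consists of all the sensors below some of the children of $X$, so
\[
P(\ba,\mathbf b\mid H=h)=\sum_ix_{(h,i)}(\ba)\,P(\mathbf b,X=i\mid H=h).
\]
For fixed $\mathbf b$, the contribution to the estimate is therefore a multiple of (\ref{Block}), with $v_{(h,i)}=\pi_hP(\mathbf b,X=i\mid H=h)$ and $\cost(c,(h,i))=\cost(c,h)$. The sublevel sets of states with the same $h$ are nested, so a critical set of this cost contains at most one state for each $h$, and its Helly number is at most $k$. Summing over $\mathbf b$ shows that the reduction multiplies the whole estimate by a factor in $[1-4\gamma,1+4\gamma]$. There are fewer than $V$ reductions before the last one. The final estimate is thus between $1-\epsilon/2$ and $e^{\epsilon/2}\leq1+\epsilon$ times the risk, for all priors and all the costs considered so far.

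Now take a cost with values in $[0,1]$. We apply what was just proved to the constant cost $1$ and to $\xi+(1-\xi)\cost$, which has the same Helly number as $\cost$. If $\widehat m$ is the estimate for the constant cost, this gives $|\widehat m-1|\leq\epsilon$ and
\[
\big|\xi(\widehat m-1)+(1-\xi)(\widehat B-B)\big|\leq\epsilon\big(\xi+(1-\xi)B\big).
\]
Hence $|\widehat B-B|\leq\epsilon B+2\epsilon\xi/(1-\xi)\leq\epsilon B+\eta$.

\textit{Running time.} The number of nodes and the number of states at each node are at most $s$. All list lengths and operation counts are therefore $(s\ell/\epsilon)^{O(k)}$. The likelihoods are rational numbers of length polynomial in $s$, and the nonzero ones are at least $2^{-s}$. As long as the reductions succeed, the constant cost shows that every $m_\omega$ is at most $2$. A retained reading has a nonzero likelihood, so its weight is at most $2^{s+1}$. A reduction divides a retained weight by at most $2N_0$, where $N_0$ is its initial sample size. The rounded weights consequently have length $(s\ell/\epsilon)^{O(k)}$. So do the numbers inside each reduction, since each packing depends on the earlier ones only through the set of unsaturated conflicts. Draws from rational distributions are made by rejection sampling. We stop the algorithm at a time bound of the stated form, chosen so that the probability of stopping an otherwise successful run is at most $\eta/2$.
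\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmHard}]
Let $S$ be a critical set with $k$ elements, so that (\ref{MinForm}) holds for priors on $S$. The same formula holds for the convex cost given by the barycentric coordinates of a simplex in $\RR^{k-1}$, so one argument covers both cases.

Take a 3-CNF formula with $u$ clauses. Let $\ba\in\{0,1\}^M$, with $M\leq5u$, consist of its variables and two extra bits for each clause. Let $r_j(\ba)\in\{0,\dots,5\}$ be the number of true literals in clause $j$ plus its two extra bits. The formula is satisfiable if and only if some $\ba$ has $r_j(\ba)=3$ for all $j$. Divide the clauses into $g=\lfloor k/2\rfloor$ groups with at most $\lceil u/g\rceil$ clauses each. Let $p(j)\geq0$ be the position of clause $j$ in its group, and put
\[
\Delta_i(\ba)=\sum_{j\text{ in group }i}6^{p(j)}\big(r_j(\ba)-3\big).
\]
This is an affine function with integer coefficients. By the uniqueness of base $6$ expansions, it vanishes exactly when $r_j(\ba)=3$ throughout group $i$.

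Assign to each $h\in S$ one of the $2g\leq k$ functions $\pm\Delta_i$, called $\psi_h$, so that all of them are used. Define
\[
Z_h=\sum_{\ba}2^{(M+3)\psi_h(\ba)},\qquad Z=\sum_{h\in S}Z_h,\qquad P(\ba\mid H=h)=\frac{2^{(M+3)\psi_h(\ba)}}{Z_h},\qquad\pi_h=\frac{Z_h}{Z}.
\]
Objects outside $S$ get prior zero and uniform sensors. Since $\psi_h$ is affine, the bits of $\ba$ are conditionally independent and $Z_h$ has an explicit product form. By (\ref{MinForm}),
\[
ZB=\sum_{\ba}2^{-(M+3)\max_i|\Delta_i(\ba)|}.
\]
This is at least $1$ if the formula is satisfiable and at most $\frac18$ otherwise, so an estimate of $B$ within a factor of $2$ decides satisfiability.

For the fixed cost, the instance has length $s=O(u^{O(1)}6^{u/g})$, and both it and $Z$ can be computed in time $(u6^{u/g})^{O(1)}$, with absolute exponents. An algorithm running in time $O(s^{c_0k})$ would thus decide the formula in time $2^{O(c_0+1/k)u}$ times a polynomial in $u$. This contradicts the hypothesis when $c_0$ is small enough and $k_0$ is large enough.
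\end{proof}

\end{document}
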